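# The Bayesian Regret of Assisting a Greedy Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assistive multi-armed bandit, a robot pulls arms for a human who is still learning which arm is best. The human sees the rewards, and the robot sees only the human's suggestions. Chan, Hadfield-Menell, Srinivasa and Dragan showed that a robot can make any noisily greedy human consistent, but gave no rate. We determine the optimal rate in their Bayesian model. For any fixed number of arms and any prior under which the means have a bounded density, a single robot policy has Bayesian regret $O(T^{2/5})$ with every noisily greedy human. The policy knows neither the horizon nor the noise level. In the Beta-Bernoulli bandit with a uniform prior and a greedy or $\epsilon$-greedy human, no robot does better by more than a constant factor. More generally, the rate is $T^{2/(4+\alpha)}$ when gaps below $x$ have prior probability of order $x^\alpha$. We also determine the exponents in the tradeoff between Bayesian and worst-case regret.

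## I. Introduction

A system that learns preferences from choices must often learn from people who do not yet know what they like. The *assistive multi-armed bandit* of Chan et al. [1] isolates this difficulty. Their main sufficient condition for assistance [1, Prop. 2] concerns a *noisily greedy* human, who suggests the arm with the highest sample mean more often than any other. They show that a robot can drive such a human's average regret to zero. Their model draws the rewards' parameters from a prior, and their experiments minimize regret averaged over that prior. How small can this regret be?

Several later papers study an observer who infers rewards or beliefs from a learner without intervening [2]–[4]. Ananthakrishnan et al. [5] bound regret in assistance games where the human is informed and the assistant sees rewards. The closest work is by Maran et al. [6], whose learner sees the full, noiseless ranking of the sample means. They rule out logarithmic instance-dependent regret, attain superlogarithmic instance-dependent regret with one algorithm, and attain $\tilde O(\sqrt T)$ worst-case regret for Gaussian rewards with another. They also show that no algorithm is optimal in both senses. Averaging their worst-case bound over a prior gives $\tilde O(\sqrt T)$. We know of no earlier Bayesian bound of smaller polynomial order, even with this richer feedback.

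Consider a robot that orders lunch for someone who keeps asking for the same restaurant. If that person changed their mind last month, the runner-up is probably close. If they have never changed their mind, it probably is not. Our thesis is that *the last time an arm was the favorite tells the robot how much to explore it*.

A rough calculation suggests the resulting rate. Suppose the runner-up has been tried $n$ times. It is better by about $n^{-1/2}$ with prior probability about $n^{-1/2}$. In that case, it has *never* been in the lead with probability about $n^{-1/2}$. Abandoning it therefore costs about $Tn^{-3/2}$, and balancing this against the exploration cost $n$ gives $T^{2/5}$.

We make four contributions: 1) we strengthen the consistency result of [1] to Bayesian regret $O(T^{2/5})$, with no logarithmic factors, for arbitrary rewards in $[0,1]$ and history-dependent human noise; 2) we prove a matching lower bound, and extend both bounds to a scale of priors; 3) we show that the product of Bayesian and worst-case regret is $\Omega(T)$, so a policy with $\tilde O(\sqrt T)$ worst-case regret cannot attain our rate; and 4) we quantify the observation in [1] that better learners can be harder to assist, with a separation between $T^{2/5}$ and $\log^2T$.

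## II. A Family of Greedy Learners

### A. The Bayesian Multi-Armed Bandit

There are $N\ge2$ arms. A parameter $\theta\in\Theta$, drawn from a prior $p$, gives each arm $k$ a reward distribution on $[0,1]$ with mean $\mu_k$. Fix a best arm $j^*$, with mean $\mu^*$, and put $\Delta_k=\mu^*-\mu_k$. Let $g$ be the smallest positive $\Delta_k$, or $\infty$ if there is none.

Given $\theta$, each arm has an independent i.i.d. *tape* $X_{k,1},X_{k,2},\dots$, and its $n$th pull pays $X_{k,n}$. Let $\hat\mu_k(n)$ be the average of the first $n$ entries, with $\hat\mu_k(0)=0$. The *count* $T_k(t)$ is the number of pulls of $k$ through round $t$. Regret, Bayesian regret and worst-case regret are

$$\bar R(T)=\sum_k\Delta_kT_k(T),\qquad B(T)=\int\mathbb E_\theta\bar R(T)\,dp(\theta),\qquad W(T)=\sup_{\theta}\mathbb E_\theta\bar R(T).$$

A policy is *consistent* if $\mathbb E_\theta\bar R(T)/T\to0$ for every $\theta$.

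Our upper bound assumes only that

$$p(g\le x)\le\kappa x^\alpha\qquad(0<x\le1).\tag{1}$$

The set $\{g\le x\}$ has volume at most $N^2x$ in $[0,1]^N$. Thus (1) holds with $\alpha=1$ whenever the means have a bounded joint density.

Call $p$ *$\alpha$-regular* if rewards are Bernoulli and the density of the means on $[0,1]^N$ lies between two positive multiples of $g^{\alpha-1}$. Summing over dyadic ranges of $g$ shows that such a prior satisfies (1). The uniform prior used in [1] is $1$-regular.

### B. The Assistive Multi-Armed Bandit

In round $t$:

1. The human $H$ suggests an arm $h_t$, using the earlier suggestions, pulls and rewards.
2. The robot $A$ pulls an arm $a_t$, using $h_t$ and the earlier suggestions and pulls.
3. The human alone observes the reward.

Either player may use a private random seed, independent of $\theta$ and the tapes.

### C. Noisily Greedy and Leader-Based Humans

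The *leaders* in round $t$ form the set $\Lambda_t=\arg\max_k\hat\mu_k(T_k(t-1))$. For $\gamma\in(0,1]$, we call $H$ *$\gamma$-greedy* if there is a rule selecting an element $j(J)$ of each nonempty set $J$ of arms such that

$$\Pr(h_t=j(\Lambda_t)\mid\text{past})\ge\Pr(h_t=k\mid\text{past})+\gamma\qquad\text{for all }k\notin\Lambda_t.\tag{2}$$

Here the past includes the rewards. Subject to (2), the suggestions may depend on it in any way.

This is the noisily greedy human of [1], with the margin made explicit. Some condition on the margin is needed even for consistency. With two arms, a human who names the leader with probability $\frac12+2^{-t-2}$ produces suggestions within total variation $\frac14$ of fair coin flips. Any robot's regrets on the instances with means $(1,0)$ and $(0,1)$ then sum to at least $T/2$.

We call $H$ *leader-based* if $h_t$ depends on the rewards only through $\Lambda_1,\dots,\Lambda_t$. Greedy and $\epsilon$-greedy humans with $\epsilon<1$, breaking ties uniformly or in a fixed order, are both leader-based and $\frac{1-\epsilon}{N}$-greedy.

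## III. Theoretical Results

**Theorem 1.** *Let $N\ge2$ and $\alpha>0$.*

*(a) Let $A$ be Algorithm 1 with $\beta=2+\alpha/2$. For every $\gamma$-greedy $H$, the team $A\circ H$ is consistent. For every prior satisfying (1) and every $T\ge1$,*
$$B(T)\le C\kappa\,T^{2/(4+\alpha)},$$
*where $C$ depends only on $N,\gamma,\alpha$.*

*(b) Let $p$ be $\alpha$-regular and $H$ leader-based. Every robot, even one that knows $T$, $p$ and $H$, satisfies*
$$B(T)\ge c\,T^{2/(4+\alpha)}\qquad\text{and}\qquad B(T)\,W(T)\ge c\,T,$$
*where $c>0$ depends only on $N$ and $p$.*

In particular, the optimal Bayesian regret with an $\epsilon$-greedy human in the Beta-Bernoulli bandit of [1] is $\Theta(T^{2/5})$. We prove (b) in this section and (a) in Section IV. Constants $c,C$ may change from line to line.

Besides optional stopping and Doob's maximal inequality, we use three standard results.

- *Hoeffding's inequalities* [7]. If $m$ adapted variables lie in an interval of length $d$, their sum deviates from the sum of their conditional means by at least $mx$, in a given direction, with probability at most $e^{-2mx^2/d^2}$. Also, let $Z$ be a walk from $0$ with i.i.d. mean-zero steps in an interval of length one. For $b>0$, the process $e^{8b(Z_n-bn)}$ is a supermartingale, so
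$$\Pr(\exists n\ge0:Z_n\ge a+bn)\le e^{-8ab},\qquad\Pr(\exists n\ge m:Z_n\ge\delta n)\le e^{-2m\delta^2}.\tag{3}$$
The second bound follows from the first with $a=m\delta/2$ and $b=\delta/2$.
- *Harris's inequality* [8]. Bounded nondecreasing functions of finitely many independent real variables have nonnegative covariance.
- *The Kolmogorov–Rogozin inequality* [9]. Let $Q(\xi;y)=\sup_x\Pr(x\le\xi\le x+y)$. A sum $S$ of $n$ independent copies of $\xi$ satisfies $Q(S;y)\le C/\sqrt{n(1-Q(\xi;y))}$ for $y>0$, with $C$ universal.

### A. Hardness of Assisting a Leader-Based Human

The hard case is a run in which the leader never changes. Maran et al. [6] use runs with an unchanging ranking for their lower bounds. We need the correct order of the probability of such a run when the leader is slightly *worse* than a rival, for every schedule of pulls.

Fix both players' seeds. Since $\Lambda_1$ contains all arms, the first pull $i=a_1$ is now determined. The *reference run* is the deterministic run obtained by giving the human $\Lambda_t=\{i\}$ for all $t\ge2$. Write $\bar T_k(t)$ for its counts, and let $n=T-\bar T_i(T)$. Let $j$ be the smallest index other than $i$, and define

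$$D_t=\hat\mu_i(\bar T_i(t))-\hat\mu_j(\max\{\bar T_j(t),1\}).$$

**Proposition 2.** *Suppose $\mu_i\ge1/2$ and $\mu_k\le1/8$ for $k\notin\{i,j\}$. The actual run agrees with the reference run through round $T$ with probability at least $8^{1-N}\,\mathbb E D_T^+$.*

*Proof.* We adapt the reverse-martingale proof of the ballot theorem [10]. Let $M_1,\dots,M_T$ be a martingale bounded above by $1$, and stop it at its first nonpositive value, or at $T$. The stopped value is at most the indicator that all values are positive. Optional stopping on $\{M_1>0\}$ gives

$$\Pr(M_1,\dots,M_T>0)\ge\mathbb EM_1^+.\tag{4}$$

Sample means are martingales when the sample size runs backwards. The tapes are independent and the reference counts are deterministic and nondecreasing, so $D_T,\dots,D_1$ is also a martingale. Three applications of (4) give

$$\begin{aligned}
\Pr(D_t>0\text{ for }1\le t\le T)&\ge\mathbb ED_T^+,\\
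\Pr(\hat\mu_i(m)>\tfrac14\text{ for }1\le m\le T)&\ge\tfrac14,\\
\Pr(\hat\mu_k(m)<\tfrac14\text{ for }1\le m\le T)&\ge\tfrac18\qquad(k\notin\{i,j\}).
\end{aligned}$$

The first two events are nondecreasing in the variables $X_{i,m}$ and $-X_{j,m}$, so Harris's inequality applies to them. The remaining events are independent of these and of each other. All therefore hold with probability at least $8^{1-N}\mathbb ED_T^+$. When they do, induction on $t$ shows that the runs agree and that $\Lambda_{t+1}=\{i\}$. ∎

*Proof of Theorem 1(b).* Keep the seeds fixed, and consider two disjoint sets of instances.

*Easy instances* have $\mu_i\in[\frac12,\frac34]$ and all other means at most $\frac18$. Their prior mass is at least $c$. Here $\mathbb ED_T^+\ge\frac38$ and the reference run has regret at least $3n/8$. By Proposition 2, the expected regret is at least $cn$.

For $m\ge n+1$, put $\delta=1/(16\sqrt m)$. *Hard instances for $(i,m)$* have
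$$\mu_i\in[\tfrac12,\tfrac58],\qquad\mu_j-\mu_i\in[\delta/2,\delta],\qquad\mu_k\le\tfrac18\ \text{ otherwise}.$$
Their prior mass is at least $cm^{-\alpha/2}$.

Let $m'=\max\{\bar T_j(T),1\}\le m$ and $S=m'(\hat\mu_j(m')-\mu_j)$. Since $\mu_j(1-\mu_j)\ge\frac3{16}$, this centered binomial has variance $v\ge3m'/16$ and fourth moment $3v^2+v(1-6\mu_j(1-\mu_j))\le3v^2$. Hölder's inequality gives $\mathbb E|S|\ge v^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{m'}/4$. By Jensen's inequality over the tape of $i$,

$$\mathbb ED_T^+\ge\mathbb E(\mu_i-\hat\mu_j(m'))^+\ge\frac{\mathbb E|S|}{2m'}-\delta\ge\delta.$$

The reference run has regret at least $(T-n)\delta/2$. On a hard instance, the expected regret is therefore at least

$$c\,(T-n)/m.\tag{5}$$

Take $m=n+1$, integrate over both sets, and average over the seeds:

$$B(T)\ge c\,\mathbb E\big[n+(T-n)(n+1)^{-1-\alpha/2}\big].\tag{6}$$

Put $x=T^{2/(4+\alpha)}$. Either $n\ge x/2$, or else $T-n\ge T/2$ and $n+1\le2x$. In both cases the bracket is at least $cx$. This proves the first bound, and in particular $B(T)\ge c$.

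By (6) and Markov's inequality, there is $m=CB(T)$ such that $n+1\le m$ with probability at least $\frac12$. For some fixed arm $i$, this event and $a_1=i$ occur together with probability at least $1/(2N)$. If $m\le T/2$, apply (5) to one hard instance for $(i,m)$ to obtain $W(T)\ge cT/B(T)$. If $m>T/2$, then $B(T)\ge cT$, while $W(T)\ge B(T)\ge c$. ∎

### B. Crossings and Persistence of Random Walks

The upper bound needs two estimates that hold uniformly over reward distributions, including nearly deterministic ones. The first says that a walk seldom changes sign. For a fixed walk and level, this order is due to Siegmund-Schultze and von Weizsäcker [11]. We prove the uniform version that we need.

**Proposition 3.** *Let $S_n=x+\xi_1+\dots+\xi_n$ have i.i.d. real steps. The expected number of changes of $\operatorname{sgn}S_n\in\{-1,0,1\}$ in the first $m$ steps is at most $C\sqrt m$, with $C$ universal.*

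*Proof.* Negating the walk if necessary, assume $\Pr(\xi\le0)\ge\frac12$. The number of decreases of the sign is at most two plus twice the number of increases, so it suffices to count increases. An increase at step $n+1$ requires $\xi_{n+1}=y>0$ and $S_n\in[-y,0]$.

Put $q(y)=\Pr(\xi\ge y)$, which is at most $\frac12$ for $y>0$. An interval of length $y/2$ misses either $(-\infty,0]$ or $[y,\infty)$. Hence $1-Q(\xi;y/2)\ge q(y)$, and the Kolmogorov–Rogozin inequality gives $\Pr(S_n\in[-y,0])\le C/\sqrt{nq(y)}$ for $n\ge1$.

Since $\Pr(q(\xi)\le v)\le v$ for all $v\ge0$, we have $\mathbb E\,q(\xi)^{-1/2}\le2$. An increase at step $n+1$ thus has probability at most $C/\sqrt n$. Summing over $n$ completes the proof. ∎

The second estimate bounds the chance that a walk stays almost nonnegative and later becomes large. It supplies the extra factor that takes the regret below $\sqrt T$.

**Proposition 4.** *Let $Z$ be as in (3). Let $\ell,m\ge1$ be integers, $b\ge0$ and $0<\delta\le1$. Let $\mathcal E(\ell,b,m)$ be the event that $Z_n\ge-b$ for all $\ell\le n\le m$, and $Z_n\ge\delta n$ for some $n\ge m$. Then*
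$$\Pr(\mathcal E(\ell,b,m))\le14e^2\,\frac{\sqrt\ell+b+1}{\delta m}\,e^{-m\delta^2/2}.$$

*Proof.* Put $K=\sqrt\ell+b+1$. Let $\tau$ be the first $n\ge\ell$ with $Z_n<-b$, and let $\nu_0=\min\{\tau,\max(m,\ell)\}$. Then $Z_{\nu_0}\ge\min\{Z_\ell,-b-1\}$, so optional stopping gives $\mathbb EZ_{\nu_0}^+=\mathbb EZ_{\nu_0}^-\le K$. Because $Z^+$ is a submartingale,

$$\mathbb EZ_\nu^+\le K\qquad\text{for every stopping time }\nu\le\min(\tau,m).\tag{7}$$

Let $\sigma$ be the first $n$ with $Z_n\ge\frac\delta2\max(n,m)$. The event $\mathcal E(\ell,b,m)$ is contained in $\mathcal E'=\{\sigma<\infty,\ \tau>\min(\sigma,m)\}$, which is determined at time $\sigma$. Three events cover $\mathcal E'$.

1. $\sigma\le m$ and $\sigma<\tau$. By (7) with $\nu=\min(\sigma,\tau,m)$, this has probability at most $2K/(\delta m)$.
2. $\tau>m$ and $Z_m\ge\delta m/4$. By (7), this has probability at most $4K/(\delta m)$.
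3. $\tau>m$ and $Z_{m+n}-Z_m\ge\frac\delta4\max(n,m)$ for some $n\ge1$.

In the third event, the increments after $m$ are independent of $\{\tau>m\}$. Apply Doob's inequality to $Z_n$ for $n\le m$, and to the reverse martingale $Z_n/n$ for $n\ge m$. This bounds its probability by $8\Pr(\tau>m)\,\mathbb EZ_m^+/(\delta m)$. Both $\mathbf 1\{\tau>m\}$ and $Z_m^+$ are nondecreasing in the steps. Harris's inequality and (7) give

$$\Pr(\tau>m)\,\mathbb EZ_m^+\le\mathbb E[Z_m^+;\tau>m]\le K.$$

Thus $\Pr(\mathcal E')\le14K/(\delta m)$.

Finally, $Z_\sigma\le\frac\delta2\max(\sigma,m)+1$. If $n\ge m$ and $Z_n\ge\delta n$, then $n\ge\sigma$ and

$$Z_n-Z_\sigma\ge\frac{\delta n}2-1\ge\Big(\frac{\delta m}4-1\Big)+\frac\delta4(n-\sigma).$$

By the strong Markov property and (3), the conditional probability of this at time $\sigma$ is at most $e^{2\delta-m\delta^2/2}$. ∎

## IV. An Algorithm for Assisting Noisily Greedy Humans

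The robot alternates between exploring every arm and following the human. It reads the human's favorite through *polls*.

The procedure $\mathrm{Poll}(k,m)$ pulls arm $k$ for $m^4$ rounds and divides them into $m^3$ consecutive windows of length $m$. Each window votes for the arm suggested most often in it. The poll *elects* the arm with the most votes. All ties are broken by index.

> **Algorithm 1: Exploration by last lead** (parameter $\beta>2$)
>
> Let $n_j$ denote the current count of arm $j$. Set all weights $w_j\gets1$, and set $k\gets1$.
>
> For stages $s=1,2,\dots$:
>
> 1. *Explore.* Pull each arm $j$ exactly $w_j$ times.
> 2. *Follow.* Run $\mathrm{Poll}(k,\lfloor s^{1/4}\rfloor)$ and replace $k$ by the elected arm. Set $w_k$ to the least power of two that is at least $\sqrt{n_k}$.
> 3. If $n_k<2s^\beta$, return to step 2. Otherwise end the stage.

An arm's exploration rate is thus about the square root of its count when it was last elected. Weights never decrease. Step 3 ensures that each stage ends with a comparison against a well-sampled arm, a device also used in subsampling policies for standard bandits [12].

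For the analysis, fix $\theta$ and a $\gamma$-greedy human. Constants may depend on $N,\gamma,\beta$ and the exponent $\eta$ below, but never on $\theta$ or $T$.

**Proposition 5.** *Each stage $s$ ends and has the following properties.*

*(i) Each poll has at most $s$ rounds, and all counts are at least $s$ after exploration.*

*(ii) All counts are at most $9s^\beta$. In particular, the stage has at most $9Ns^\beta$ polls.*

*(iii) At the end of the stage, $n_k\le L+3s\sqrt L$, where $L$ is the count of $k$ at its latest election, or $1$ if it has never been elected.*

*Proof.* Part (i) is immediate from the algorithm.

For (ii), counts in stage 1 are at most $2$. For $s\ge2$, induction bounds the initial counts by $9(s-1)^\beta$ and the weights by $6s^{\beta/2}$. After exploration and the first poll, counts are at most
$$9(s-1)s^{\beta-1}+7s^{\beta-1}\le9s^\beta.$$
Every later poll pulls an arm whose count starts below $2s^\beta$, and so ends below $3s^\beta$. Each poll uses at least one round, so the stage ends.

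For (iii), since its latest election (or since the start), arm $k$ has been pulled in at most one poll and in at most $s$ explorations of size at most $2\sqrt L$. ∎

### A. Reading the Leader from Noisy Suggestions

Simply taking the most frequent suggestion can fail. If two arms share the lead over a period, a third arm that never leads may be suggested more often than either. The windows guard against this. Call a poll *faulty* if the elected arm is not a leader in any of its rounds.

**Proposition 6.** *Given the past, a call to $\mathrm{Poll}(k,m)$ is faulty with probability at most $Ce^{-m/(2N^2)}$. The same holds after also conditioning on the whole tape of an arm other than $k$.*

*Proof.* During the poll, the largest sample mean $u$ among the other arms is fixed. The set of leaders is therefore determined by the sign of $\sum_{n\le n_k}(X_{k,n}-u)$.

Call a window *bad* if the arm it votes for is not a leader in any of its rounds. Divide the windows into $m$ consecutive groups of $m^2$, and condition on the past at the start of a group. By Proposition 3, the leader set changes within at most $Cm^{3/2}$ of its windows in expectation.

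Consider a window that begins with leader set $J$, and an arm $k'\notin J$. For its rounds, put
$$I_t=\mathbf 1\{h_t=j(J)\}-\mathbf 1\{h_t=k'\}$$
when $\Lambda_t=J$, and $I_t=1$ otherwise. By (2), each $I_t$ has conditional mean at least $\gamma$. If the leader set stays $J$ and the window votes for $k'$, then $\sum_tI_t\le0$. This has probability at most $e^{-m\gamma^2/2}$.

The conditional expected fraction of bad windows in a group is thus at most $Cm^{-1/2}+Ne^{-m\gamma^2/2}$. This is at most $1/(2N)$ once $m\ge m_0(N,\gamma)$. In a faulty poll, every window voting for the winner is bad, so the overall bad fraction is at least $1/N$. Hoeffding's inequality over the $m$ groups bounds the probability of this by $e^{-m/(2N^2)}$. The constant $C$ covers $m<m_0$.

Conditioning on another arm's tape changes neither (2) nor the law of the unused rewards of $k$, so the same proof applies. ∎

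Together with Proposition 5(ii), this shows that the probability of a faulty poll in stage $s$ decays faster than every power of $s$.

### B. The Best Arm Rarely Stays Underrated

Let $\mathcal U_s(\delta)$ be the event that the sample mean of $j^*$ is at most $\mu^*-\delta$ at the start of some poll round in stage $s$ or later. Concentration alone gives only a constant bound on its probability when $\delta=s^{-1/2}$. The next result gives $O(s^{-1/2})$.

**Proposition 7.** *For every $\eta>0$, $s\ge1$ and $0<\delta\le1$,*
$$\Pr(\mathcal U_s(\delta))\le\frac C{s\delta}\,(s\delta^2)^{-\eta}.$$

*Proof.* Let $Z_n=\sum_{l\le n}(\mu^*-X_{j^*,l})$. We show that $\mathcal U_s(\delta)$ forces one of the events in Proposition 4.

*Step 1: irregular stages.* Call stage $u$ *irregular* if either of the following holds:

- it contains a faulty poll that pulls an arm other than $j^*$;
- $\hat\mu_k(n)>\mu^*+1/u$ for some $k\ne j^*$ and some $n\ge u^\beta$.

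By (3), the second event has probability at most $N\exp(-2u^{\beta-2})$, and it is independent of $Z$. Proposition 6 bounds the first event conditionally on $Z$. Let $Y$ be one more than the last irregular stage, or $1$ if there is none. Then $Y$ is almost surely finite, and

$$\Pr(Y=y\mid Z)\le Cy^{-2}.\tag{8}$$

*Step 2: a long-lived weight.* Put $b_i=(i+1)(i+2)$, so that $\sum_{i\ge0}1/b_i=1$. For some $i$, at least $s/b_i$ of the first $s$ stages begin with $j^*$ having weight $w=2^i$. Let $t_0$ be the end of exploration in the last of these stages. By time $t_0$, the count of $j^*$ is at least

$$m_i=\lceil s2^i/b_i\rceil.$$

On $\mathcal U_s(\delta)$, it follows that $Z_n\ge\delta n$ for some $n\ge m_i$.

Up to $t_0$, the weight of $j^*$ is at most $w$. Each election of $j^*$ before $t_0$ therefore occurs at count at most $w^2$, and by Proposition 5(i) in a stage numbered at most $w^2$. The next poll, in the same stage or the following one, ends with that count at most $w^2+w+(w^2+1)\le4w^2$. The only other poll that can pull $j^*$ is the very first, which ends with count at most $2$. This has two consequences:

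- Any poll before $t_0$ that pulls or elects $j^*$ ends with $n_{j^*}\le4w^2$.
- If stage $u$ ends before $t_0$, it ends with $n_{j^*}\le4w^2+uw$.

*Step 3: the walk stays almost nonnegative.* We claim that $Z_n\ge-3w$ whenever $9w^2Y\le n\le m_i$.

By Step 2, the $n$th pull of $j^*$ is an exploration pull made by time $t_0$, say in stage $u+1$. Let $n'$ be the count of $j^*$ at the start of that stage. Then
$$n'\ge n-w\ge8w^2Y,\qquad uw\ge n'-4w^2\ge n'/2.$$
In particular, $u\ge Y$ and $n'/u\le2w$.

The last poll of stage $u$ neither pulls nor elects $j^*$. Since stage $u$ is not irregular, this poll is not faulty. Its winner was therefore a leader in one of its rounds, and had count at least $2u^\beta-u\ge u^\beta$ at that time. Using again that $u$ is not irregular, we obtain $\hat\mu_{j^*}(n')\le\mu^*+1/u$. Thus $Z_{n'}\ge-n'/u\ge-2w$, and $Z_n\ge-3w$ as claimed.

*Step 4: summation.* We have shown that, up to a null set,

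$$\mathcal U_s(\delta)\subseteq\bigcup_{i\ge0}\bigcup_{y\ge1}\Big(\{Y=y\}\cap\mathcal E(9\cdot4^iy,\ 3\cdot2^i,\ m_i)\Big).$$

Each event $\mathcal E$ depends only on $Z$. Apply (8), Proposition 4 and the bound $e^{-x/2}\le Cx^{-\eta}$:

$$\Pr(\mathcal U_s(\delta))\le C\sum_{i,y}y^{-2}\,\frac{2^i\sqrt y}{\delta m_i}\,(m_i\delta^2)^{-\eta}\le\frac C{s\delta}(s\delta^2)^{-\eta}\sum_{i\ge0}b_i^{1+\eta}2^{-i\eta}.$$

The last series converges. ∎

### C. Consistency and Regret

We can now bound the regret from each arm on each instance.

**Proposition 8.** *Let $0<\eta<\beta-1$ and $M=\lceil T^{1/\beta}\rceil$. Every arm $k$ with gap $\Delta=\Delta_k>0$ satisfies*
$$\Delta\,\mathbb E_\theta T_k(T)\le C\Big(M\Delta^{2-\beta}+M^{\beta-1}(M\Delta^2)^{-\eta}\Big).\tag{9}$$

*Proof.* Stage $M$ does not end before round $2M^\beta\ge T$, so it suffices to bound the count at its end. Define the following, each equal to $0$ if there is no such index:

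- $F$ is the last stage containing a faulty poll.
- $G$ is the last $n$ with $\hat\mu_k(n)>\mu_k+\Delta/2$.
- $V$ is the largest $s\le M$ for which $\mathcal U_s(\Delta/2)$ occurs.

Suppose the last election of $k$ in the first $M$ stages occurs in stage $s$, at count $L$. If that poll is faulty, then $L\le9F^\beta$.

Otherwise, $k$ led during the poll at some count $n\ge s$, and $L\le n+s\le2n$. If $n\le G$, then $L\le\min\{2G,9M^\beta\}$, which gives $L+3M\sqrt L\le CMG^{1-1/\beta}$. If $n>G$, the sample mean of $j^*$ in that round was at most $\hat\mu_k(n)\le\mu^*-\Delta/2$. Hence $s\le V$ and $L\le9V^\beta$.

In all cases, including when $k$ is never elected, Proposition 5(iii) yields

$$T_k(T)\le CM\big(1+F^\beta+G^{1-1/\beta}+V^{\beta/2}\big)+CV^\beta.\tag{10}$$

Propositions 5 and 6 give $\mathbb EF^\beta\le C$. By (3), $\mathbb EG\le\sum_{n\ge1}e^{-n\Delta^2/2}\le2\Delta^{-2}$. Jensen's inequality and $2/\beta-1\ge2-\beta$ then give
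$$\Delta\,\mathbb EG^{1-1/\beta}\le2\Delta^{2/\beta-1}\le2\Delta^{2-\beta}.$$

Since $\Pr(V\ge s)\le\Pr(\mathcal U_s(\Delta/2))$, Proposition 7 gives

$$\Delta\,\mathbb EV^\beta\le C\sum_{s\le M}s^{\beta-2}(s\Delta^2)^{-\eta}\le CM^{\beta-1}(M\Delta^2)^{-\eta}.$$

For the remaining term, use Proposition 7 with exponent $(\beta-2)/4$ for $s\le\Delta^{-2}$, and with exponent $\beta$ for larger $s$:

$$\Delta\,\mathbb EV^{\beta/2}\le C\sum_{s\le\Delta^{-2}}s^{\beta/2-2}(s\Delta^2)^{-(\beta-2)/4}+C\sum_{s>\Delta^{-2}}s^{\beta/2-2}(s\Delta^2)^{-\beta}\le C\Delta^{2-\beta}.$$

Substituting these bounds into (10) proves (9). ∎

*Proof of Theorem 1(a).* For fixed $\Delta$, both terms of (9) are $o(T)$. This proves consistency.

Take $\beta=2+\alpha/2$, and apply (9) with $\eta=\alpha/4$ and with $\eta=(\alpha+1)/2$. Regret is zero if $g=\infty$. Otherwise, summing over arms gives $\mathbb E_\theta\bar R(T)\le Cf(g)$, where

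$$f(x)=Mx^{-\alpha/2}+M^{1+\alpha/2}\min\big\{(\sqrt Mx)^{-\alpha/2},\ (\sqrt Mx)^{-\alpha-1}\big\}.$$

Since $f$ is decreasing, we can apply (1) to each of its superlevel sets. Substituting $z=\sqrt Mx$ in the second term, we obtain

$$B(T)\le C\kappa\int_0^1f(x)\,\alpha x^{\alpha-1}\,dx\le C\kappa M\Big(2+\alpha\int_0^\infty\min\{z^{\alpha/2-1},z^{-2}\}\,dz\Big).$$

The integral is finite, and $M\le2T^{2/(4+\alpha)}$. ∎

### D. Bayesian Performance Has a Worst-Case Price

Varying $\beta$ shows that the product bound in Theorem 1(b) has the right exponent.

**Corollary 9.** *Let $p$ be $\alpha$-regular, let $H$ be $\gamma$-greedy and leader-based, and let $\frac2{4+\alpha}\le\rho<\frac12$. Algorithm 1 with $\beta=1/\rho$ has $B(T)=O(T^\rho)$ and $W(T)\le T^{1-\rho+o(1)}$. Every robot with $B(T)=O(T^\rho)$ has $W(T)=\Omega(T^{1-\rho})$.*

*Proof.* Condition (1) also holds with the exponent $2\beta-4\in(0,\alpha]$, so Theorem 1(a) gives the Bayesian bound. An arm with $\Delta_k\le1/M$ contributes regret at most $T/M\le M^{\beta-1}$. By (9), any other arm contributes at most $CM^{\beta-1+\eta}$, for arbitrarily small $\eta>0$. The last claim is Theorem 1(b). ∎

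Under the uniform prior, optimal Bayesian regret thus costs $T^{3/5+o(1)}$ in the worst case.

### E. A Consistent Policy That Is Hard to Assist

The win-stay-lose-shift human repeats the last pulled arm after a reward of one, and suggests another arm after a reward of zero. Chan et al. observed that this human has linear regret alone, yet reveals every reward to the robot. In contrast, the $\epsilon_t$-greedy human with $\epsilon_t=1/(2\sqrt t)$ explores every arm infinitely often and is greedy in the limit, so it is consistent alone.

**Corollary 10.** *In the Beta-Bernoulli bandit with a uniform prior, the optimal assisted Bayesian regret is $O(\log^2T)$ with the win-stay-lose-shift human, and $\Theta(T^{2/5})$ with this $\epsilon_t$-greedy human.*

*Proof.* With the first human, the robot can run any standard bandit policy [1, Prop. 5]. UCB1 pulls an arm of gap $\Delta>0$ at most $8\Delta^{-2}\log T+1+\pi^2/3$ times in expectation [13]. Its regret for $T\ge2$ is therefore at most $C\sum_{k:\Delta_k>0}\min\{T\Delta_k,\Delta_k^{-1}\log T\}$. Positive gaps have bounded densities, so this averages to $O(\log^2T)$. The second human is leader-based and $\frac1{2N}$-greedy, so both parts of Theorem 1 apply. ∎

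## V. Discussion

### A. Summary

We replaced the consistency guarantee for noisily greedy humans by a Bayesian rate that is tight up to constants. Both bounds come from the probability that the better arm stays out of the lead for a long time. The lower bound shows that no schedule of pulls makes this event much rarer. Algorithm 1 uses its rarity to explore less.

### B. Limitations and Future Work

*1) Constants.* Our bounds are tight in $T$ for fixed $N$ and $\gamma$. We have not determined the best dependence on either, and the polls were designed for a short proof rather than for short horizons.

*2) More informative humans.* The upper bound covers every $\gamma$-greedy human, while the lower bound covers leader-based humans. A human whose noise reveals the size of the gaps may be much easier to assist. Characterizing the rate for each such human remains open.

### C. Closing Remarks

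A person who reports only a favorite can be assisted with Bayesian regret well below $\sqrt T$, provided the robot remembers when that favorite changed. Under the uniform prior, going below $T^{2/5}$ requires the person to communicate something more.
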